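# Convergence Limits for the Observer of a Vibrating String with a Segmented In-Domain Actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the collocated energy-based observer of a uniform clamped–free string can be accelerated by splitting its patch into $m$ segments, which still deliver a single scalar measurement. Speed is measured by the time needed to halve, in the energy norm, every initial error in the first $N$ modes. Let $k$ be the constant observer gain and $Q=N^2/k$. Among patches whose centroid lies at least one sixth of the string length from the clamped end, the best time equals
$$\max\{1,\ Q^{1/3},\ Q/\min(m,N)\}$$
up to absolute constants. Without the restriction on the centroid, only the cube-root term can change, and by at most a factor $(\ln eN)^{2/3}$. The optimal order is attained by an explicit patch that is built from quadratic residues and depends on $m$, $N$ and $k$. In contrast, if patch and gain are fixed and $N\to\infty$, no finite segmentation beats the patch that covers the whole string.

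## I. Introduction

An observer for an undamped flexible structure often has to reconstruct infinitely many modes from one averaged measurement. Its error can then be asymptotically stable, although the high modes converge very slowly. Decay rates for such weakly damped systems go back to [1], and a general theory, which derives the rate from the modal coefficients of a given sensor profile, is presented in [2]. These coefficients depend on arithmetic properties of the placement, see e.g. [3] for a beam with a piezoelectric patch and [4] for a string with a point damper.

It is therefore natural to regard the geometry as a design variable, as is done with shaped piezoelectric sensors in [5]. Optimal subsets of a string, including optimal sets for the first $N$ modes, are studied in [6], [7]. There, the velocity is available at every point of the set $E$, so that a mode $\varphi$ is weighted by $\int_E\varphi^2$. A patch delivers only one number, and the weight becomes $(\int_E\varphi)^2$, which is subject to cancellation. For recent work on scalar actuator profiles and on point dampers, see [8] and [9], respectively.

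In [10], Malzer, Rams, Kolar and Schöberl analyse the energy-based observer of [11] for a string whose patch is one interval. They obtain asymptotic stability for suitable patches from LaSalle's principle, without a rate. For a fixed patch of this kind, the estimates of [2] lead at best to a time of order $N^2$ for $N$ modes, with constants that depend on patch and gain. To our knowledge, no earlier result quantifies the benefit of several segments or its dependence on the gain.

The aim of this paper is to find out how far the observer of [10] can be improved through the shape of the patch. Section II introduces the error system and states the result. The main contribution consists of i) an explicit patch, designed in Section III and analysed in Section IV, and ii) lower bounds for all patches, see Section V. For fixed $k$ and $m\le N$, the best time turns out to be of order $N^2/m$. For large gains, overdamping causes a further obstruction, which no number of segments removes.

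## II. The Observer-Error System and its Halving Time

A *patch* is a non-empty finite union $E\subset[0,1]$ of closed intervals of positive length, called *segments*. We denote its indicator function by $g$, its length by $|E|$ and its centroid by $\bar z=|E|^{-1}\int_Ez\,\mathrm dz$. The observer error of [10] obeys
$$\tilde w_{tt}=\tilde w_{zz}-k\,g\int_0^1g\,\tilde w_t\,\mathrm dz,\qquad \tilde w(0,t)=\tilde w_z(1,t)=0,\tag{1}$$
with $k>0$. Here, space and time are scaled such that the parameters $L,\rho,T$ of [10] equal one, which multiplies the gain by $L^2/\sqrt{\rho T}$.

The state $\chi=(\tilde w,\tilde w_t)$ belongs to the complexified space $\mathcal X=\{\tilde w\in H^1(0,1):\tilde w(0)=0\}\times L^2(0,1)$ with the energy norm $\|\chi\|^2=\|\tilde w_z\|_{L^2}^2+\|\tilde w_t\|_{L^2}^2$. Inner products are linear in the first argument. If $\mathcal A_0$ is the skew-adjoint generator of the undamped string and $B=(0,g)$, then (1) reads as
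$$\dot\chi=\mathcal A\chi=\mathcal A_0\chi-kyB,\qquad y=\langle\chi,B\rangle .$$
As a bounded dissipative perturbation of $\mathcal A_0$, the operator $\mathcal A$ has compact resolvent and generates a contraction semigroup $S(t)$. The balance $\frac{\mathrm d}{\mathrm dt}\|\chi\|^2=-2k|y|^2$ and the Cauchy–Schwarz inequality give
$$\int_0^t|y|\,\mathrm ds\le\sqrt{t/(2k)}\;\|\chi(0)\|.\tag{2}$$

Throughout, $q$ and $n$ denote odd integers of either sign. With $\omega_q=\pi q/2$, the vectors
$$\psi_q=\big(\sin(\omega_qz)/(i\omega_q),\ \sin(\omega_qz)\big)$$
form an orthonormal basis, and $\mathcal A_0\psi_q=i\omega_q\psi_q$. The coefficients of $B$ meet
$$\beta_q=\int_E\sin(\omega_qz)\,\mathrm dz,\qquad|\beta_q|\le|E|,\qquad\sum_q\beta_q^2=|E|.\tag{3}$$
We also use $\bar g=2\sum_{q>0}\beta_q\sin(\omega_qz)$, the $4$-periodic extension of $g$ that is odd about $0$ and even about $1$.

An eigenvector of $\mathcal A$ with an imaginary eigenvalue has $y=0$, and hence is a multiple of some $\psi_q$ with $\beta_q=0$. Moreover, a bounded semigroup whose generator has no imaginary spectrum tends strongly to zero [12]. Thus, (1) is asymptotically stable if and only if no $\beta_q$ vanishes. Note that this involves the position of the patch as well as its length. For example, $E=[1/2,5/6]$ meets the length condition of [10], but has $\beta_3=0$.

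The first $N$ modes span $\mathcal X_N=\operatorname{span}\{\psi_q:|q|<2N\}$, and we define the *halving time*
$$\tau_N(E,k)=\inf\big\{t\ge0:\ \|S(t)\chi\|\le\tfrac12\|\chi\|\ \text{ for all }\chi\in\mathcal X_N\big\}\in(0,\infty].$$
The dynamics are not truncated, so energy that spills over into higher modes counts as error. We abbreviate
$$Q=\frac{N^2}{k},\qquad\Theta=\max\Big\{1,\ Q^{1/3},\ \frac{Q}{\min(m,N)}\Big\},$$
and $c,C$ denote positive absolute constants that may change from line to line.

**Theorem.** *Let $m,N\ge1$ be integers and $k>0$.*

*i) There is an explicit patch $E$, depending on $m,N,k$, with at most $m$ segments and $\bar z\ge1/6$, such that*
$$\tau_N(E,k)\le C\,\Theta.\tag{4}$$
*For this patch, all $\chi\in\mathcal D(\mathcal A)$ and $t\ge0$ satisfy*
$$\|S(t)\chi\|\le4e^{-ct/\Theta}\|\chi\|+\frac{\|\mathcal A\chi\|}{18N}.\tag{5}$$

*ii) Every patch with at most $m$ segments satisfies*
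$$\tau_N(E,k)\ge c\max\Big\{1,\ \Big(\frac{Q}{\ell^2}\Big)^{1/3},\ \frac{Q}{\min(m,N)}\Big\},\qquad\ell=\min\Big\{\frac1{\bar z},\ \ln eN\Big\}.\tag{6}$$

*iii) For a fixed patch and a fixed gain,*
$$\lim_{N\to\infty}\frac{\tau_N(E,k)}{Q}=\frac{\pi^2\ln2}{\gamma(E)^2}\in(0,\infty],\qquad\gamma(E):=\inf_q|\omega_q\beta_q|\le\sin\frac{\pi|E|}2.\tag{7}$$
*The smallest limit, $\pi^2\ln 2$, is attained only by $E=[0,1]$.*

Hence, $\Theta$ is the optimal order among patches with $\bar z\ge1/6$. It is the optimal order among all patches whenever $\min(m,N)\le Q^{2/3}$, and in particular for all $m$ if $k\le\sqrt N$.

## III. Patch Design based on Quadratic Residues

In this section, we arrange about $p$ segments with widths of order $d$ such that *every* coefficient up to a frequency of order $1/d$ is at least of order $d\sqrt p$. More precisely, let $p=1$ or let $p\ge1000$ be a prime, and let $0<d\le10^{-4}/p$. We denote the distance from $q$ to $4p\mathbb Z$ by $r(q)$ and set
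$$W_q=\sqrt p+\frac{p}{r(q)},\qquad R=\frac1{400d}.$$
The objective is a patch with $\bar z\ge1/6$ and
$$\tfrac14\,dW_q\le|\beta_q|\le3\,dW_q\qquad\text{for }|\omega_q|\le2R,\tag{8}$$
$$|E\cap I|\le26d\quad\text{for every interval $I$ of length }1/p.\tag{9}$$
Note that (9) implies $|E|\le26pd$.

For $p=1$, the single segment $[1-d,1]$ has these properties, since $W_q=2$ and $|\beta_q|=|\sin(\omega_qd)/\omega_q|$.

For a prime $p$, we exploit the flat spectrum of quadratic residues, an idea that is familiar from coded apertures [13]. A plain residue pattern does not suffice here. Its Gauss sum vanishes at some frequencies, and at others it can be cancelled by the contribution of the mean value of the pattern. Both defects will be removed by adjusting the widths.

Let $\mathcal O=\{1,3,\dots,2p-1\}$. For $j\in\mathcal O$, we introduce the sites $z_j=j/(2p)$ and the numbers $s_{qj}=\sin(\omega_qz_j)=\sin\frac{\pi qj}{4p}$. Since $j$ is odd, $s_{qj}=\pm s_{r(q)j}$ with a sign that is independent of $j$, where $r(q)\in\mathcal O$. The orthogonality of the discrete sine transform and the identity
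$$\sin x+\sin3x+\dots+\sin(2\nu-1)x=\frac{\sin^2\nu x}{\sin x}\tag{10}$$
yield, for $r,r'\in\mathcal O$,
$$\sum_{j\in\mathcal O}s_{rj}s_{r'j}=\frac p2\,\delta_{rr'},\qquad D_r:=\sum_{j\in\mathcal O}s_{rj}=\frac1{2\sin\frac{\pi r}{4p}}\in\Big[\frac{2p}{\pi r},\frac pr\Big].\tag{11}$$

Next, let $\varepsilon(j)=\big(\frac{-8p}{j}\big)$ be the Kronecker symbol. It is a real, odd, primitive character modulo $8p$, and Gauss's formula
$$\sum_{j\bmod8p}\varepsilon(j)e^{2\pi irj/(8p)}=i\sqrt{8p}\;\varepsilon(r)$$
holds for every integer $r$, see [14, Ch. 9]. Primitivity forces $\varepsilon(1+4p)=-1$, and thus $\varepsilon(j+4p)=-\varepsilon(j)$ for odd $j$. For odd $r$, the product $\varepsilon(j)\sin\frac{\pi rj}{4p}$ is therefore invariant under $j\mapsto-j$ and $j\mapsto j+4p$. Taking imaginary parts and dividing by four, we obtain
$$\sum_{j\in\mathcal O}\varepsilon(j)s_{rj}=\varepsilon(r)\sqrt{p/2}.\tag{12}$$
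On $\mathcal O$ we have $|\varepsilon|=1$, with the exception $\varepsilon(p)=0$.

With $\nu=\lceil5\sqrt p\rceil$, the critical residues are collected in $\mathcal L=\{1,3,\dots,2\nu-1\}\cup\{p\}$, and the width corrections are
$$a_j=\frac2{\sqrt p}\sum_{r\in\mathcal L}s_{rj}.$$
By (10), the terms with $r\ne p$ have a non-negative sum. Together with (11), this gives
$$-\frac2{\sqrt p}\le a_j\le11,\qquad\sum_ja_js_{rj}=\sqrt p\;1_{\mathcal L}(r),\qquad\sum_ja_j^2=2(\nu+1)\le11\sqrt p.\tag{13}$$
Now, we set $u_j=1$ if $\varepsilon(j)=-1$ and $u_j=0$ otherwise, and define
$$E=\bigcup_{j\in\mathcal O}\big\{z:\ d\,u_j\le|z-z_j|\le d\,(2+a_j)\big\}.\tag{14}$$
That is, each site carries a short interval, from which the middle is removed if $\varepsilon(j)=-1$.

The $j$th set in (14) lies within distance $13d$ of $z_j$. Hence, these sets are disjoint subsets of $[0,1]$, there are at most $2p$ segments, and (9) holds. Each set is symmetric about $z_j$ and has length at least $1.8d$, so $\int_Ez\,\mathrm dz\ge0.9pd$. Since $\sum_j|a_j|\le\sqrt{11}\,p^{3/4}\le0.6p$, we also have $|E|\le5.2pd$, and consequently $\bar z\ge1/6$.

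It remains to verify (8). With $\theta=\omega_qd$, where $|\theta|\le1/200$, an integration gives
$$\beta_q=\frac{2d}{\theta}\sum_js_{qj}\big[\sin(\theta(2+a_j))-u_j\sin\theta\big].$$
We expand the first sine to first order in $a_j$ and substitute $u_j=\frac12(1-\varepsilon(j)-\delta_{jp})$. For $r=r(q)$, the relations (11)–(13) yield
$$\pm\frac{\beta_q}{2d}=\frac{\sin2\theta-\frac12\sin\theta}{\theta}\,D_r+\cos(2\theta)\sqrt p\;1_{\mathcal L}(r)+\frac{\sin\theta}{2\sqrt2\,\theta}\,\varepsilon(r)\sqrt p+e_q,\tag{15}$$
$$|e_q|\le\frac{|\theta|}2\sum_ja_j^2+\frac12\le0.05\sqrt p .$$
The three $\theta$-dependent factors lie in $[1.4,1.5]$, $[0.99,1]$ and $[0.35,0.36]$, respectively. Thus, the right-hand side of (15) has modulus at most $1.5W_q$. For $r\in\mathcal L$, it is at least $0.8p/r+0.58\sqrt p$. For $r\notin\mathcal L$, we have $|\varepsilon(r)|=1$ and $D_r\le p/r\le0.1\sqrt p$, so that its modulus is at least
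$$(0.35-0.15-0.05)\sqrt p\ge W_q/8 .$$
This proves (8).

## IV. Observer Convergence

Large coefficients alone do not ensure fast convergence, because at high gain a strongly observed mode can screen its neighbours. We therefore prove part i) in two steps. First, we derive a resolvent estimate that is explicit in $k$. Afterwards, we convert it into a decay estimate.

### A. Resolvent Estimate for the Observer-Error System

Consider the patch of Section III and put $\kappa=kpd^2$. We show that, for all $\chi\in\mathcal D(\mathcal A)$ and real $|\omega|\le R$,
$$\|\chi\|\le M\,\|(i\omega-\mathcal A)\chi\|,\qquad M=C\Big(1+\frac1\kappa+\kappa p\Big).\tag{16}$$
As in the wavepacket argument of [2], we separate the resonant mode from the others. However, the coupling between them has to be estimated more precisely.

Let $\omega_q$ be a frequency nearest to $\omega$. Then $|\omega_q|\le2R$, and $|\omega-\omega_n|\ge\frac\pi4|q-n|$ for $n\ne q$. We define
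$$\sigma^2=\sum_{n\ne q}\frac{\beta_n^2}{(\omega-\omega_n)^2},\qquad h=\sum_{n\ne q}\frac{\beta_n^2}{\omega-\omega_n}.$$
For $f=(i\omega-\mathcal A)\chi$, we have $k|y|^2=\operatorname{Re}\langle f,\chi\rangle\le\|f\|\|\chi\|$, and the modal coefficients meet
$$\chi_n=\frac{f_n-ky\beta_n}{i(\omega-\omega_n)},\qquad n\ne q .$$
Since $y=\sum_n\beta_n\chi_n$, it follows that
$$\|\chi-\chi_q\psi_q\|\le\|f\|+k\sigma|y|,\qquad|\beta_q\chi_q|\le\sigma\|f\|+(1+k|h|)|y|.$$
Consequently,
$$\|\chi\|\le\Big(1+\frac{\sigma}{|\beta_q|}\Big)\|f\|+\Gamma\sqrt{\|f\|\|\chi\|},\qquad\Gamma=\sqrt k\,\sigma+\frac{1+k|h|}{\sqrt k\,|\beta_q|}.$$
Young's inequality and $4\sigma/|\beta_q|\le\Gamma^2$ give $\|\chi\|\le(2+2\Gamma^2)\|f\|$, where
$$\Gamma^2\le3\Big(k\sigma^2+\frac1{k\beta_q^2}+\frac{kh^2}{\beta_q^2}\Big).$$
By (3), $k\sigma^2\le Ck|E|^2\le C\kappa p$, and by (8), $1/(k\beta_q^2)\le16/\kappa$. In view of the lower bound in (8), the estimate (16) follows once we have shown
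$$|h|\le Cpd^2W_q.\tag{17}$$

A termwise bound for $h$ would lose a factor $\ln(1/d)$. To retain the cancellation between distant modes, we compare $h$ with
$$G=\sum_n\frac{\beta_n^2}{p+i(\omega-\omega_n)}=\int_0^\infty e^{-(p+i\omega)t}\,\langle e^{t\mathcal A_0}B,B\rangle\,\mathrm dt .$$
By d'Alembert's formula,
$$\langle e^{t\mathcal A_0}B,B\rangle=\frac12\int_E\big(\bar g(z+t)+\bar g(z-t)\big)\mathrm dz .$$
According to (9), the integral of $|\bar g|$ over an interval of length $1/p$ is at most $52d$. Hence, $|G|\le52d|E|/(1-e^{-1})\le Cpd^2$.

Next, let $K(x)=\min\{1/|x|,\,p/x^2\}$. Because $|\frac1{ix}-\frac1{p+ix}|\le K(x)$, we obtain
$$|h|\le|G|+\frac{\beta_q^2}{p}+\sum_{n\ne q}\beta_n^2\,K(\omega-\omega_n).$$
Here, $\beta_q^2/p\le|E|^2/p\le Cpd^2$, and the terms with $|\omega_n|>2R$ contribute at most $|E|/R\le Cpd^2$. The upper bound in (8) applies to all other terms, so that
$$|h|\le Cd^2\Big(p+p\sum_{n\ne q}K(q-n)+p^2\sum_{n\ne q}\frac{K(q-n)}{r(n)^2}\Big).\tag{18}$$
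The first sum is at most $C\ln(ep)\le C\sqrt p$. For the second sum, we write $r=r(q)$ and note that the sum of $r(n)^{-2}$ over one period of length $4p$ is at most $\pi^2/4$. There are three ranges.

- If $|q-n|\le r/2$, then $r(n)\ge r/2$. There are at most $r$ such terms, which contribute at most $4/r$.
- If $r/2<|q-n|\le4p$, then $K(q-n)\le2/r$, and the contribution is at most $C/r$.
- If $4pl<|q-n|\le4p(l+1)$ with $l\ge1$, then $K(q-n)\le1/(16pl^2)$. Summation over $l$ gives at most $C/p\le C/r$.

Thus, (18) yields $|h|\le Cd^2(p^{3/2}+p^2/r)$. This is (17), and (16) is proven.

### B. Decay of the Observer Error

To pass to the time domain, we use a cut-off in time together with Plancherel's theorem. This device is known from quantitative versions of the Gearhart–Prüss theorem, see e.g. [15].

For $\chi\in\mathcal D(\mathcal A)$ and $t>0$, let
$$F(s)=\sin(\pi s/t)\,S(s)\chi,\qquad F_1(s)=\frac\pi t\cos(\pi s/t)\,S(s)\chi$$
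on $[0,t]$, both extended by zero. Then $\dot F=\mathcal AF+F_1$ on $\mathbb R$, and the Fourier transforms meet $(i\omega-\mathcal A)\hat F=\hat F_1$. For $|\omega|\le R$, (16) gives $\|\hat F\|\le M\|\hat F_1\|$. For $|\omega|>R$, we have $\|\hat F\|\le(\|\hat F_1\|+\|\mathcal A\hat F\|)/R$. Therefore,
$$\|F\|_{L^2}\le(M+R^{-1})\|F_1\|_{L^2}+R^{-1}\|\mathcal AF\|_{L^2}.$$
Since $\|S(s)\chi\|$ and $\|\mathcal AS(s)\chi\|$ are non-increasing, the choice $t=t_0:=4\pi(M+R^{-1})$ yields
$$\|S(t_0)\chi\|\le\tfrac14\|\chi\|+R^{-1}\|\mathcal A\chi\|.\tag{19}$$

It remains to select the parameters. We set
$$N'=\max(N,\sqrt k),\quad Q'=\frac{N'^2}{k}=\max(Q,1),\quad d=\frac{10^{-4}}{N'},\quad P=\min\Big\{\frac m2,\ N,\ Q'^{2/3}\Big\}.$$
If $P<2000$, we take $p=1$. Otherwise, Bertrand's postulate provides a prime $p\in[P/2,P]$. In both cases, the patch has at most $m$ segments and
$$P/2000\le p\le\min(N,Q'^{2/3}).$$
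In particular, $d\le10^{-4}/p$, as required. From $\kappa=10^{-8}p/Q'$ we find
$$\frac1\kappa\le C\,\frac{Q'}{P}\le C\Theta,\qquad\kappa p\le Q'^{1/3}\le\Theta,$$
and hence $t_0\le C\Theta$.

Furthermore, $R=25N'$, and a unit vector $\chi\in\mathcal X_N$ meets
$$\|\mathcal A\chi\|\le\pi N+k|E|\le\pi N+26kpd\le4N'\le R/4 .$$
Thus, (19) proves (4). For arbitrary $\chi\in\mathcal D(\mathcal A)$, an iteration of (19) gives
$$\|S(lt_0)\chi\|\le4^{-l}\|\chi\|+\frac4{3R}\|\mathcal A\chi\|,\qquad l=0,1,2,\dots,$$
which implies (5) and completes the proof of part i).

## V. Limits of the Observer Convergence

Now, $E$ is an arbitrary patch with at most $m$ segments, and $\tau=\tau_N(E,k)$. For the proof of part ii), we may assume $\tau<\infty$. We first show that a patch with few segments or small length observes some mode weakly, and then that a long patch causes overdamping. The last subsection proves part iii).

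### A. Weakly Observed Modes

The unit vector $\chi=(\sqrt2\sin(\omega_1z)/\omega_1,\,0)\in\mathcal X_1$ has $\|\mathcal A\chi\|=\pi/2$. Hence, $\|S(t)\chi-\chi\|\le\pi t/2$, and
$$\tau\ge1/\pi.\tag{20}$$

Next, let $\chi(t)=S(t)\psi_q$ with $|q|<2N$. The function $e^{-i\omega_qt}\langle\chi(t),\psi_q\rangle$ starts at $1$, and its derivative has modulus $k|\beta_qy|$. By (2), we have $\frac12\le|\beta_q|\sqrt{k\tau/2}$, that is,
$$\tau\ge\frac1{2k\beta_q^2},\qquad|q|<2N.\tag{21}$$
According to (3), one of these $2N$ coefficients satisfies $\beta_q^2\le|E|/(2N)$, so that
$$\tau\ge\frac{N}{k|E|}=\frac{Q}{N|E|}\ge\frac QN.\tag{22}$$

To bring in the number of segments, we use that $|\bar g|\le1$ and that $\bar g$ has total variation at most $8m$ per period. For $\eta>0$, Parseval's identity gives
$$32\sum_{q>0}\beta_q^2\sin^2(\omega_q\eta)=\int_0^4|\bar g(z+\eta)-\bar g(z-\eta)|^2\,\mathrm dz\le2\cdot2\eta\cdot8m .$$
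For $\eta=1/(2N)$, we have $\sum_{0<q<2N}\sin^2(\omega_q\eta)=N/2$. Therefore, $\beta_q^2\le m/N^2$ for some $0<q<2N$, and (21) yields
$$\tau\ge\frac Q{2m}.\tag{23}$$

### B. Overdamping

To complete the proof of (6), we have to show $\tau^3\ge cQ/\ell^2$. If $N<10^4$ or $|E|<2/N$, then (22) gives $\tau\ge10^{-4}Q$, and the claim follows from (20) and $\ell\ge1$. Thus, we assume $N\ge10^4$ and $|E|\ge2/N$.

First, the positivity of $g$ forces one coefficient to be large. Let $\Lambda=\max_{0<q\le N}|\beta_q|$. Since $\sin(\pi z/2)\ge z$ on $[0,1]$, we have $\Lambda\ge\beta_1\ge\bar z|E|$. Moreover, in the expansion
$$1=\sum_{q>0}\frac4{\pi q}\sin(\omega_qz),$$
the part with $q>N$ has $L^2(0,1)$-norm at most $2/(\pi\sqrt N)$. An integration over $E$ gives
$$|E|\le\frac4\pi\Lambda\ln(eN)+\frac2\pi\sqrt{\frac{|E|}N}\le\frac4\pi\Lambda\ln(eN)+\frac{|E|}2 .$$
The two estimates together imply
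$$\Lambda\ge\frac{|E|}{3\ell}.\tag{24}$$

Next, we construct a slowly decaying state near the mode $q$ that attains $\Lambda$. By (21), neither $\beta_{q-2}$ nor $\beta_q$ vanishes. Hence, $\sum_n\beta_n^2/(\mu-\omega_n)$ runs from $+\infty$ to $-\infty$ as $\mu$ traverses $(\omega_{q-2},\omega_q)$. We let $\mu$ be its zero in this interval and define
$$v=(i\mu-\mathcal A_0)^{-1}B,\qquad\text{so that}\quad\langle v,B\rangle=0 .$$
Let $v_N$ be the orthogonal projection of $v$ onto $\mathcal X_N$. From $|\mu-\omega_q|\le\pi$ and $|\mu|\le\pi N/2$, we obtain
$$\|v_N\|\ge\frac\Lambda\pi,\qquad\|v-v_N\|\le\frac{2\sqrt{|E|}}{\pi N}\le\frac{\sqrt2\,|E|}{\pi\sqrt N}.$$
By (24), the ratio $\|v-v_N\|/\|v_N\|$ is at most $3\sqrt2\ln(eN)/\sqrt N\le1/2$. In particular, $\|v\|\le\frac32\|v_N\|$.

Now, consider the solution with $\chi(0)=v_N/\|v_N\|$. Because $\langle B,v\rangle=0$, the term containing the gain drops out of
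$$\frac{\mathrm d}{\mathrm dt}\langle\chi,v\rangle=-\langle\chi,\mathcal A_0v\rangle-ky\langle B,v\rangle=i\mu\langle\chi,v\rangle+y .$$
With (2), it follows that
$$\tfrac34\|v_N\|\ge\tfrac12\|v\|\ge|\langle\chi(\tau),v\rangle|\ge\|v_N\|-\sqrt{\tau/(2k)} ,$$
and consequently,
$$\tau\ge\frac{k\|v_N\|^2}{8}\ge\frac{k|E|^2}{72\pi^2\ell^2}.\tag{25}$$
If we multiply (25) by the square of $\tau\ge N/(k|E|)$, the length of the patch cancels, and we arrive at
$$\tau^3\ge\frac{Q}{72\pi^2\ell^2}.$$
Together with (20), (22) and (23), this proves part ii). Note that the number of segments enters only in (23), so the other bounds hold for every measurable set $E$ of positive length.

### C. Asymptotics for a Fixed Patch

Finally, let $E$ and $k$ be fixed. We locate the high eigenvalues by a standard perturbation argument. On the disc $|\lambda-i\omega_q|\le1$, we define
$$\xi_q(\lambda)=\sum_{n\ne q}\frac{\beta_n\psi_n}{\lambda-i\omega_n},\qquad h_q(\lambda)=\langle\xi_q(\lambda),B\rangle .$$
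The denominators have modulus at least $|q-n|$. Hence, $\|\xi_q\|\le1$, and by dominated convergence, $h_q\to0$ uniformly on the disc as $|q|\to\infty$. For large $|q|$, the continuous map
$$\lambda\mapsto i\omega_q-\frac{k\beta_q^2}{1+kh_q(\lambda)}$$
therefore sends the disc into itself and has a fixed point $\lambda_q$. A substitution shows that
$$\phi_q=\psi_q-\frac{k\beta_q}{1+kh_q(\lambda_q)}\,\xi_q(\lambda_q)$$
meets $\mathcal A\phi_q=\lambda_q\phi_q$, and for large $|q|$ we have
$$\operatorname{Re}\lambda_q=-k\beta_q^2(1+o(1)),\qquad\|\phi_q-\psi_q\|\le2k|\beta_q|.\tag{26}$$

For the lower bound in (7), let $\gamma'>\gamma(E)$. The number $\omega_q\beta_q$ is a finite sum of terms $\pm\cos(\omega_q\zeta)$, where $\zeta$ runs through the end points of the segments. It is thus an almost periodic sequence on the odd integers, and the non-empty set $\{q:|\omega_q\beta_q|<\gamma'\}$ has bounded gaps. We choose $q<2N$ in this set with $q=2N-O(1)$. For fixed $s>0$, (26) gives
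$$\|S(sQ)\psi_q\|\ge e^{-s\gamma'^2/\pi^2}-o(1),\qquad N\to\infty .$$
Hence, $\liminf\tau_N/Q\ge\pi^2\ln2/\gamma'^2$, and we let $\gamma'$ decrease to $\gamma(E)$.

For the upper bound, we may assume $\gamma=\gamma(E)>0$, so that (1) is asymptotically stable. Given $\delta\in(0,1)$, we use (26) to choose $q_0$ such that
$$\sum_{|q|>q_0}\|\phi_q-\psi_q\|^2\le\delta^2,\qquad\operatorname{Re}\lambda_q\le-(1-\delta)k\beta_q^2\quad\text{for }|q|>q_0 .$$
In the expansion of a unit vector $\chi\in\mathcal X_N$, we replace $\psi_q$ by $\phi_q$ for $|q|>q_0$, which changes $\chi$ by at most $\delta$. On the span of the finitely many remaining $\psi_q$, the semigroup tends to zero uniformly. Since $k\beta_q^2\ge\gamma^2/(\pi^2Q)$ for $|q|<2N$, we obtain, uniformly in $\chi$,
$$\|S(sQ)\chi\|\le(1+\delta)\,e^{-(1-\delta)s\gamma^2/\pi^2}+\delta+o(1).$$
As $\delta$ is arbitrary, the limit in (7) follows.

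Lastly, we have
$$\gamma(E)\le\omega_1\beta_1\le\frac\pi2\int_{1-|E|}^1\sin\frac{\pi z}2\,\mathrm dz=\sin\frac{\pi|E|}2 ,$$
whereas $E=[0,1]$ gives $\omega_q\beta_q=1$ for all $q$. This proves part iii).

## VI. Conclusion and Outlook

We have determined how the halving time of the observer of [10] depends on the number of modes, the gain and the number of segments. For $Q\ge1$, the best time decreases in inverse proportion to the number of segments until this number reaches the order $\min(N,Q^{2/3})$. Beyond that point, further segments gain at most a constant factor if the centroid stays away from the clamped end, and at most a factor of order $(\ln eN)^{2/3}$ otherwise. The patch has to be adapted to $N$, since for a fixed patch no finite segmentation improves even the leading constant of the full-length patch.

The constants in the construction are large and have not been optimised, so the result concerns orders of magnitude. It remains open whether the logarithmic factor can actually be gained by concentrating the patch at the clamped end. Further questions concern manufacturing tolerances and non-uniform strings, for which the arithmetic structure used in Section III is not available.
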